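\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\KL{\mathrm{KL}}
\def\ch{\mathrm{ch}}
\def\sib{\mathrm{sib}}
\def\eps{\varepsilon}
\def\hO{\widehat O}
\def\hs{\widehat\sigma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Minimax Shot Complexity of Quantum Wire Cutting via Marginalization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many circuit runs (shots) are needed to estimate an expectation value to error $\eps$ after a quantum circuit is cut into $K$ fragments along wires of dimension $d$. Quasiprobability methods need order $d^2/\eps^2$ shots for one cut, and their cost grows exponentially with the number of cuts. A recent tomographic method needs $\widetilde O(d^3K^5/\eps^2)$ shots on complete trees. We improve both bounds by transferring the marginalized estimator of Yin and Wang from off-policy evaluation, and we prove lower bounds for all adaptive protocols. For one cut, the optimal number of shots is $d^{3/2}/\eps+\min\{d/\eps^2,d^2/\eps\}+1/\eps^2$, up to constants and a factor $\sqrt{\log d}$ in the first term. Cutting $q$ qubits at constant accuracy therefore costs about $2^{3q/2}$ shots rather than $4^q$. On every tree, $O(K^2(\eps^{-2}+d^2\eps^{-1}+d^3))$ shots suffice, and the minimax mean square error with $N$ shots is asymptotically exactly $K^2/N$, whatever the value of $d$.
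\end{abstract}

\section{Introduction}

\emph{Wire cutting} runs a quantum circuit that is too large for the available hardware. One severs some wires, runs the resulting fragments separately, and combines their outcomes classically \citep{peng}. Its main limitation is the number of runs it requires.

\textbf{Problem setup.} A circuit consists of $K$ fragments joined in a rooted tree by wires of dimension at most $d$. A bundle of $q$ qubits counts as one wire with $d=2^q$. The target $\mu\in[-1,1]$ is the expectation of a product of bounded outputs, one from each fragment. In one \emph{shot} we choose a fragment, prepare its input, run it, and measure what comes out. Fragments are black boxes, and only classical information is kept between shots. We want the least number of shots that gives mean square error (MSE) at most $\eps^2$.

\textbf{Existing methods.} The standard method writes the identity channel on a cut wire as a signed combination of measure-and-prepare channels. It samples one term and multiplies the result by a weight. For one cut, \citet{lowe} obtain $\widetilde O(d^2/\eps^2)$ shots, and a lower bound $\Omega(d/\eps^2)$ for procedures comparable to theirs. The best possible weight is $2d-1$ \citep{brenner,harada24}, so $d^2$ cannot be improved by a better decomposition of the identity channel. \citet{harrow} obtain matching bounds in the special case of estimating output probabilities.

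With several cuts the weights multiply, and the cost is exponential in $K$. \citet{harada25} avoid this on trees by learning an effective observable on each wire. They use $\widetilde O(d^3K^3/\eps^2)$ shots for trees of depth one and $\widetilde O(d^3K^5/\eps^2)$ shots for complete trees.

\textbf{Our goal.} These results leave open the optimal dependence on $d$ and on $K$ when the protocol is unrestricted. We approach the question through off-policy evaluation, where a product of importance weights causes the same exponential growth. \citet{yin}, building on \citet{xie}, replace that product by a recursively estimated marginal distribution. They analyze an exactly unbiased version of the recursion and peel off its variance one step at a time. Errors in the marginals then affect only a lower-order term, and the leading term meets the Cram\'er--Rao bound. We carry out this program with operators in place of distributions.

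\subsection{Summary of results.}

The table lists shot counts without constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{l|l|l|l}
 & Previous & Upper bound here & Lower bound here\\ \hline
One cut & $d^2/\eps^2$ & $\frac{d^{3/2}}{\eps}+\min\{\frac d{\eps^2},\frac{d^2}{\eps}\}+\frac1{\eps^2}$ & same, with $\frac{d^{3/2}}{\eps\sqrt{\log d}}$\\
Trees & $\widetilde O(d^3K^5/\eps^2)$ & $K^2\big(\frac1{\eps^2}+\frac{d^2}\eps+d^3\big)$ & $K^2/\eps^2$
\end{tabular}
\end{center}
The two bounds for trees hold for every tree shape. They match when $d$ is bounded or $\eps\le d^{-2}$, and as $\eps\to0$ they match including the constant. To our knowledge, these are the first general-purpose protocols that use $o(d^2)$ shots for one cut, or whose $\eps^{-2}$ term is free of $d$.

\textbf{Key proof ingredients.} We average the data on a wire \emph{before} passing it to the next fragment. The average has much smaller norm than a single record, so it needs a much smaller weight. We never project the average onto valid states or observables. It therefore stays unbiased, like the fictitious estimator of \citet{yin}, and errors from different fragments add in variance. The Kadison--Schwarz inequality controls the unprojected operators. The lower bounds for one cut use Gaussian priors and the fact that the likelihood of a shot is affine in the unknown fragment.

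\subsection{Other related work}

\textbf{Tomography and debiasing.} Tomography of fragments was used for cutting by \citet{perlin}. The idea of learning effective observables from the leaves towards the root is due to \citet{harada25}. Our single-shot records are the usual linear inversion estimators \citep{guta,huang}. Our final correction has the doubly robust form of \citet{jiang} and \citet{kallus}.

\textbf{Lower bounds.} Our bound in $K$ is an instance of the standard quantum limit in metrology \citep{giovannetti}. For one cut we borrow two ideas. Gaussian perturbations of the maximally mixed state, analyzed with a matrix martingale, come from the work of \citet{chen} on state certification, where the exponent $3/2$ also appears. Inequality \eqref{eq:hadar} comes from the work of \citet{hadar} on distributed estimation of correlations.

\section{Method}

\subsection{Problem description}

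We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\ip AB=\tr(AB)$ for Hermitian $A,B$. Pure states are identified with rank-one projections.

Fix a tree with $K$ nodes and root $r$. Node $v$ has children $\ch(v)$ and siblings $\sib(v)$, and its subtree $T_v$ has $k_v$ nodes. The wire entering $v$ is a Hilbert space $H_v$ of dimension $d_v$, where $d_r=1$ and $2\le d_v\le d$ otherwise. The number of children is unrestricted.

Fragment $v$ is a quantum instrument. That is, it is a finite family of completely positive maps $\Phi_{v,a}$, from operators on $H_v$ to operators on $\bigotimes_{c\in\ch(v)}H_c$, whose sum $\Phi_v$ preserves the trace. The index $a\in[-1,1]$ is its classical output. The target is $\mu=\E\prod_va_v$ in the uncut circuit. This covers every product of observables of norm at most one, measured inside the fragments.

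Put $\Lambda_v=\sum_aa\,\Phi_{v,a}$, let $*$ denote the adjoint map, and define
\begin{equation}\label{eq:bellman}
O_v=\Lambda_v^*\Big(\bigotimes_{c\in\ch(v)}O_c\Big),\qquad
\sigma_c=\tr_{\sib(c)}\Big[\Lambda_v(\sigma_v)\Big(I_c\otimes\bigotimes_{s\in\sib(c)}O_s\Big)\Big]\quad(c\in\ch(v)).
\end{equation}
Here $\sigma_r=1$, and an empty tensor product is $1$. Then $\mu=O_r$. The operators $O_v$ and $\sigma_v$ play the roles of the value function and the marginal state distribution.

A \emph{protocol} knows the tree and the dimensions, but not the instruments. In each shot it runs one fragment once. The input may be entangled with an ancilla, and the outputs and ancilla may be measured jointly. Every choice may depend on earlier outcomes and on private randomness. We define
\[
R^*(N)=\inf_{\text{protocols with}\le N\text{ shots}}\ \sup_{\text{instruments}}\E(\widehat\mu-\mu)^2,\qquad
N^*(\eps)=\min\{N:R^*(N)\le\eps^2\}.
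\]

\subsection{The marginalized cutting estimator}

We use two elementary operations. To \emph{feed} a Hermitian operator with spectral decomposition $X=\sum_i\lambda_i\psi_i$, prepare $\psi_i$ with probability $|\lambda_i|/\|X\|_1$ and record the weight $\|X\|_1\,\mathrm{sign}(\lambda_i)$. The weight is $0$ if $X=0$. To \emph{read} a wire against a Hermitian operator $Y$, measure in an eigenbasis of $Y$ and record the eigenvalue. The \emph{score} of a shot is the product of the weight, the output $a$, and all recorded eigenvalues.

\paragraph{Backward pass.} Process the nodes from the leaves to the root, with $n$ shots each. At $v$, feed a Haar-random pure state $\psi$ and read each child wire $c$ against $\hO_c$. If the score is $y$, record $y\,d_v((d_v+1)\psi-I)$. Let $\hO_v$ be the average of the $n$ records.

\paragraph{Forward pass.} First run a second, independent backward pass, with results $\hO'_v$. Set $\hs_r=1$ and move away from the root. For each child $c$ of $v$, make $n$ new shots of fragment $v$. Feed $\hs_v$, read each wire $s\in\sib(c)$ against $\hO'_s$, and measure wire $c$ in a Haar-random basis. If the score is $z$ and the observed basis state is $\phi$, record $z\,((d_c+1)\phi-I)$. Let $\hs_c$ be the average of the $n$ records.

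\paragraph{Correction.} For each $v$, make $m$ new shots that feed $\hs_v$ and read every child wire $c$ against $\hO_c$. Let $Z_v$ be the average score. The estimator is
\begin{equation}\label{eq:est}
\widehat\mu=\hO_r+\sum_v\big(Z_v-\ip{\hs_v}{\hO_v}\big).
\end{equation}
It uses at most $K(3n+m)$ shots. It needs no ancilla and no joint measurement of different cut wires, and its classical work is polynomial in $K,d,n,m$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $n\ge100Kd^3$ and $m\ge1$. For every tree and all instruments, the estimator \eqref{eq:est} is unbiased and
\[
\E(\widehat\mu-\mu)^2\le\frac Km\Big(1+8\sqrt{\frac{Kd^3}n}\Big)+\frac{25K^2d^4}{n^2}.
\]
In particular, $N^*(\eps)=O\big(K^2(\eps^{-2}+d^2\eps^{-1}+d^3)\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every tree, every $N$ and every $0<h<\pi/2$,
\[
R^*(N)\ge\frac{\cos^2h}{N/K^2+\pi^2/h^2}.
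\]
In particular, $N^*(\eps)=\Omega(K^2/\eps^2)$ for $\eps\le1/10$.
\end{theorem}

All proofs are in the appendix.

\begin{remark}[Exact asymptotic constant]
Take $n=\lfloor N^{3/4}\rfloor$ and $m=\lfloor N/K\rfloor-3n$ in Theorem~\ref{thm:main}, and $h=N^{-1/4}$ in Theorem~\ref{thm:lower}. For every tree and all wire dimensions, this gives
\[
\lim_{N\to\infty}N\,R^*(N)=K^2 .
\]
\end{remark}

\begin{remark}[High probability]
By the inequalities of Chebyshev and Hoeffding, the median of $O(\log(1/\delta))$ independent estimates, each with MSE at most $\eps^2/4$, is within $\eps$ of $\mu$ with probability at least $1-\delta$.
\end{remark}

\subsection{Building blocks of the analysis}

\textbf{Operator second moments.} The norm of $\hO_c$ can exceed one by an amount of order $n^{-1/2}$. Multiplying such norms over many children would require $n\gtrsim K^2$. We bound the operator $\E\hO_c^2$ instead, which exceeds $I$ only at order $1/n$ (Lemma~\ref{lem:second}).

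\textbf{Peeling.} We remove the sampling noise of one fragment at a time, using \eqref{eq:bellman} and the law of total variance. The rest of the circuit acts on that noise through an operator of trace norm about one. Each fragment therefore contributes $O(d^2/n)$ to the squared error (Lemma~\ref{lem:peel}). After the correction, only products of a forward error and a backward error remain.

\subsection{A single cut at every accuracy.}

When $K=2$ we can also treat $N$ below $d^3$, and thus determine the whole risk curve.

\begin{theorem}\label{thm:single}
There are absolute constants $c,C>0$ such that, for one cut of dimension $d\ge2$ and every $N\ge1$,
\begin{align*}
R^*(N)&\le C\min\Big\{1,\ \frac{d^3}{N^2}+\min\Big(\frac dN,\frac{d^4}{N^2}\Big)+\frac1N\Big\},\\
R^*(N)&\ge c\,\min\Big\{1,\ \frac{d^3}{N^2\log d}+\min\Big(\frac dN,\frac{d^4}{N^2}\Big)+\frac1N\Big\}.
\end{align*}
\end{theorem}

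For $\eps$ below a small absolute constant, this gives four regimes. The first is tight up to $\sqrt{\log d}$ and the others up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$\eps$ & above $d^{-1/2}$ & $[d^{-1},d^{-1/2}]$ & $[d^{-2},d^{-1}]$ & below $d^{-2}$\\ \hline
$N^*(\eps)$ & $d^{3/2}/\eps$ & $d/\eps^2$ & $d^2/\eps$ & $1/\eps^2$
\end{tabular}
\end{center}

\subsection{Some interpretations.}

\textbf{The exponent $3/2$.} A single record $(d+1)\phi-I$ has trace norm $2d-1$, which is the quasiprobability weight. An average of $N$ records has trace norm $O(1+\sqrt{d^3/N})$. Feeding that average $N$ times gives variance $O(1/N+d^3/N^2)$.

\textbf{Consistency with earlier lower bounds.} The optimality of the weight $2d-1$ concerns simulating the wire separately in each run, whereas we pool many runs. To go below $d/\eps^2$ we also choose the upstream measurement using downstream data.

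\textbf{The factor $K^2$.} In \citet{yin}, the variances of all steps sum to at most the squared range of the return. Theorem~\ref{thm:lower} shows that no such saving is available here. Phases add coherently, so $\mu$ can be fully sensitive to all $K$ fragments at once.

\section{Discussion}

\textbf{The resource counted.} We count runs of fragments. Feeding and reading use general unitaries on a cut wire, which may take $\mathrm{poly}(d)$ gates. Quasiprobability methods need only Clifford gates there. We do not know whether our shot counts can be reached with $\mathrm{polylog}(d)$ extra gates per shot.

\textbf{Beyond trees.} Some restriction on the graph is necessary. Let two fragments prepare $q$-qubit states $\rho$ and $\rho'$, and let $q$ further fragments run swap tests on corresponding qubits. Then $d=2$, $K=q+2$ and $\mu=\tr(\rho\rho')$. Estimating this with classical communication needs $\Omega(2^{q/2})$ copies \citep{anshu}.

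\textbf{Open problems.} Theorem~\ref{thm:single} leaves a logarithmic gap in one regime. When $K$ and $d$ both grow and $\eps>d^{-2}$, we have not determined the optimal lower-order terms. In particular, we do not know whether long chains need the term $d^3$.

\section{Conclusion}

Marginalization reduces the cost of one cut from $d^2$ to $d^{3/2}$ shots at constant accuracy, and the cost of a tree to $K^2/\eps^2$ shots at high accuracy. No adaptive black-box protocol can improve either exponent.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Standard inequalities and technical lemmas}

We use four published results.
\begin{itemize}
\item \emph{Brascamp--Lieb} \citep{bl}. Suppose a density on a convex set is proportional to $e^{-\|x\|^2/(2\tau)}$ times a log-concave function. Then $\Var f\le\tau\,\E\|\nabla f\|^2$.
\item \emph{Matrix Freedman} \citep{tropp}. Let $M_t$ be a Hermitian $d\times d$ martingale started at $0$, with increments of norm at most $1$ and predictable quadratic variation $\preceq vI$. Then $\P(\sup_t\|M_t\|\ge\lambda)\le2d\exp(-\lambda^2/(2v+2\lambda/3))$.
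\item \emph{Van Trees} \citep{gl}. Suppose a smooth prior on an interval vanishes at the endpoints and has Fisher information $J$, and the data have Fisher information at most $\mathcal I$. Then every estimator of $g(\theta)$ has Bayes MSE at least $(\E g'(\theta))^2/(\mathcal I+J)$.
\item \emph{Quantum Fisher information} \citep{bc}. Any measurement of $e^{i\theta A}\rho e^{-i\theta A}$ has Fisher information at most $4\Var_\rho(A)$ about $\theta$.
\end{itemize}

\begin{lemma}\label{lem:haar}
Work in dimension $p\le d$, and let $A$ be Hermitian.

(a) If $\psi$ is Haar-random and $W=p((p+1)\psi-I)$, then $\E[\ip\psi AW]=A$, $\E W^2\preceq2d^3I$ and $\E\ip AW^2\le2d^2\|A\|_F^2$.

(b) If $\phi$ is the outcome of measuring a state $\tau$ in a Haar-random basis and $S=(p+1)\phi-I$, then $\E S=\tau$ and $\E\ip AS^2\le4\|A\|_F^2$.
\end{lemma}
\begin{proof}
The operator $\E\psi^{\otimes j}$ is the normalized projection onto the symmetric subspace. For $j=2$ this gives the first identity, together with $\E W^2=p(p^2+p-1)I$ and $\E\ip AW^2=p[(p+1)\|A\|_F^2-(\tr A)^2]$.

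In (b), $\phi$ has density $p\ip\phi\tau$ with respect to Haar measure, so $\E S=\tau$ by (a). Let $A_0$ be the traceless part of $A$. The case $j=3$ gives
\[
\E\ip{A_0}S^2=\tfrac{p+1}{p+2}\big(\tr A_0^2+2\tr(\tau A_0^2)\big)\le3\|A_0\|_F^2 .
\]
Since $\tr S=1$, the $L^2$ norm of $\ip AS$ is at most $\sqrt3\|A_0\|_F+|\tr A|/p\le2\|A\|_F$.
\end{proof}

\begin{lemma}\label{lem:ops}
Let $\omega$ and $Y$ be Hermitian.

(a) $\|(\Lambda_v\otimes\mathrm{id})(\omega)\|_1\le\|\omega\|_1$.

(b) $\Lambda_v^*(Y)^2\preceq\Phi_v^*(Y^2)$.

(c) $\|\tr_1[\omega(Y\otimes I)]\|_1^2\le\|\omega\|_1\tr[|\omega|(Y^2\otimes I)]$, where $\tr_1$ traces out the first factor.

Consequently $\|O_v\|\le1$ and $\|\sigma_v\|_1\le1$.
\end{lemma}
\begin{proof}
For (a), split $\omega$ into positive and negative parts and use $|a|\le1$. For (b), apply the Kadison--Schwarz inequality to the unital completely positive map $(Y_a)_a\mapsto\sum_a\Phi_{v,a}^*(Y_a)$ at $Y_a=aY$.

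For (c), take spectral decompositions $\omega=\sum_i\lambda_i\psi_i$ and $Y=\sum_jy_j\Pi_j$. The operators $\tr_1[\psi_i(\Pi_j\otimes I)]$ are positive, and their traces $t_{ij}$ satisfy $\sum_jt_{ij}=1$. The trace norm is thus at most $\sum_{i,j}|\lambda_i||y_j|t_{ij}$, and Cauchy--Schwarz gives (c). The last claim follows from \eqref{eq:bellman} by induction.
\end{proof}

Suppose we feed $X$ to $v$ and read the child wires against operators $Y_c$. Put $Y=\bigotimes_cY_c$, with $Y_c=I$ for a wire that does not enter the score. By the Born rule, the score $z$ satisfies
\begin{equation}\label{eq:score}
\E z=\ip X{\Lambda_v^*(Y)},\qquad \E z^2\le\|X\|_1\ip{|X|}{\Phi_v^*(Y^2)}.
\end{equation}

\section{Proof of the main theorem}

Throughout this section,
\[
\beta=1+\frac{2d^3}n,\qquad \kappa=\frac{Kd^2}n,\qquad x=d\kappa\le0.01,\qquad B=e^{2x}\ge\beta^K .
\]

\subsection{The backward pass.}

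Let $\eta_v=\hO_v-\Lambda_v^*(\bigotimes_{c\in\ch(v)}\hO_c)$ be the noise added at $v$. Both $\hO_v$ and $\eta_v$ depend only on the shots of this pass in $T_v$, so disjoint subtrees are independent. By \eqref{eq:score} and Lemma~\ref{lem:haar}(a), $\eta_v$ has mean zero given the shots of this pass at all nodes other than $v$ and its ancestors.

\begin{lemma}[Second moments]\label{lem:second}
For every $v$ and every fixed Hermitian $A$,
\[
\E\hO_v=O_v,\qquad\E\hO_v^2\preceq\beta^{k_v}I,\qquad\E\ip A{\eta_v}^2\le\frac{2d^2}n\beta^{k_v-1}\|A\|_F^2 .
\]
\end{lemma}
\begin{proof}
We use induction from the leaves. Put $Y=\bigotimes_c\hO_c$. By independence, $\E Y=\bigotimes_cO_c$ and $\E Y^2\preceq\beta^{k_v-1}I$. The first claim follows.

The input $\psi$ of a shot is independent of $Y$, so \eqref{eq:score} gives $\E[y^2\mid\psi]\le\beta^{k_v-1}$. Given $Y$, the operator $\hO_v$ is an average of $n$ independent records $yW$ with mean $\Lambda_v^*(Y)$. Lemmas~\ref{lem:haar}(a) and~\ref{lem:ops}(b) now give
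\[
\E\hO_v^2\preceq\E\Lambda_v^*(Y)^2+\tfrac1n\E[y^2W^2]\preceq\beta^{k_v-1}\big(1+\tfrac{2d^3}n\big)I .
\]
In the same way, $\E\ip A{\eta_v}^2\le\frac1n\E[y^2\ip AW^2]$ gives the third claim.
\end{proof}

Let $U$ be a set of nodes with disjoint subtrees, and put $k=\sum_{u\in U}k_u$. Let $\omega$ be a Hermitian operator on $(\bigotimes_{u\in U}H_u)\otimes E$, where $E$ is any finite-dimensional space. Write
\[
\omega[\hO]=\tr_U\Big[\omega\Big(\bigotimes_{u\in U}\hO_u\otimes I_E\Big)\Big],
\]
and define $\omega[O]$ likewise. By independence, $\E\,\omega[\hO]=\omega[O]$ for deterministic $\omega$.

\begin{lemma}[Peeling]\label{lem:peel}
If $\omega$ is deterministic and $\|\omega\|_1\le1$, then
\[
\text{(a)}\quad\E\|\omega[\hO]\|_1^2\le\beta^k,\qquad\qquad
\text{(b)}\quad\E\|\omega[\hO]-\omega[O]\|_F^2\le\frac{2d^2}n\,k\beta^k .
\]
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:ops}(c) and~\ref{lem:second}.

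We prove (b) by induction on $k$, the case $k=0$ being trivial. Choose $u\in U$ and put $\omega'=(\Lambda_u\otimes\mathrm{id})(\omega)$. This operator belongs to the set $(U\setminus\{u\})\cup\ch(u)$, whose subtrees have $k-1$ nodes in total. It satisfies $\|\omega'\|_1\le1$ and $\omega'[O]=\omega[O]$. Let $\widehat\omega$ be the operator on $H_u\otimes E$ obtained by contracting $\omega$ with $\hO_s$ for all $s\in U\setminus\{u\}$. Then
\[
\omega[\hO]-\omega[O]=\big(\omega'[\hO]-\omega'[O]\big)+\tr_u[\widehat\omega(\eta_u\otimes I)].
\]
The two terms are orthogonal in $L^2$, because $\eta_u$ has mean zero given the other shots involved.

Expand $\widehat\omega=\sum_iA_i\otimes E_i$, where $(E_i)$ is an orthonormal Hermitian basis on $E$. The second term has coordinates $\ip{A_i}{\eta_u}$, and $\sum_i\|A_i\|_F^2=\|\widehat\omega\|_F^2\le\|\widehat\omega\|_1^2$. Moreover $\widehat\omega$ is independent of $\eta_u$. By Lemma~\ref{lem:second} and part (a), the second term has mean square at most $\frac{2d^2}n\beta^{k_u-1}\beta^{k-k_u}$. The induction hypothesis bounds the first term.
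\end{proof}

\subsection{Error propagation in the forward pass.}

\begin{lemma}\label{lem:forward}
For every $v$, we have $\E\hs_v=\sigma_v$ and
\[
\E\|\hs_v-\sigma_v\|_F^2\le10B\kappa,\qquad\E\|\hs_v\|_1^2\le(1+\sqrt{10Bx})^2\le2 .
\]
\end{lemma}
\begin{proof}
The second bound follows from the first, since $\|\hs_v\|_1\le1+\sqrt d\,\|\hs_v-\sigma_v\|_F$. We prove the first by induction on depth. It is trivial at the root.

Let $\Gamma_c$ be the map $\sigma_{\mathrm{parent}(c)}\mapsto\sigma_c$ of \eqref{eq:bellman}, with $\hO'$ in place of $O$. Write $\hs_c=\Gamma_c(\hs_{\mathrm{parent}(c)})+\xi_c$. Apply Lemma~\ref{lem:haar}(b) to the state of wire $c$, conditioned on the input, on $a$, and on the sibling outcomes. This shows that $\xi_c$ has mean zero given $\hO'$ and the earlier forward shots. It also gives, for fixed $A$,
\begin{equation}\label{eq:xi}
\E\ip A{\xi_c}^2\le\tfrac4n\,\E[z^2]\,\|A\|_F^2 .
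\end{equation}

Let $u\ne r$ range over the path from $r$ to $v$. Let $\Gamma_{u\to v}$ be the composition of the maps $\Gamma_c$ along this path strictly below $u$. Put $\bar\sigma_v=\Gamma_{r\to v}(1)$. Then
\begin{equation}\label{eq:fwd}
\hs_v-\sigma_v=(\bar\sigma_v-\sigma_v)+\sum_u\Gamma_{u\to v}(\xi_u).
\end{equation}
Given $\hO'$, the sum consists of martingale differences. Hence all terms are orthogonal in $L^2$.

Applying the maps $\Lambda$ along the path gives a deterministic $\omega$ with $\|\omega\|_1\le1$, $\bar\sigma_v=\omega[\hO']$ and $\sigma_v=\omega[O]$. Here $U$ consists of the siblings of the path nodes, and $E=H_v$. So the first term of \eqref{eq:fwd} has mean zero, and its mean square is at most $2B\kappa$ by Lemma~\ref{lem:peel}(b).

Now fix $u$, and let $j=\sum_{s\in\sib(u)}k_s$. The operator $\hs_{\mathrm{parent}(u)}$ is independent of $(\hO'_s)_{s\in\sib(u)}$. By \eqref{eq:score}, Lemma~\ref{lem:second} and the induction hypothesis, the shots that form $\hs_u$ have $\E z^2\le2\beta^j$.

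The map $\Gamma_{u\to v}$ uses $\hO'$ only inside $T_u$, so it is independent of $\xi_u$. Let $J$ be its Choi matrix. For an orthonormal Hermitian basis $(E_i)$ on $H_v$, we have $\sum_i\|\Gamma_{u\to v}^*(E_i)\|_F^2=\|J\|_F^2$. Also $J=d_u\,\omega_u[\hO']$, where $\omega_u$ results from applying the maps $\Lambda$ along the path from $u$ to half of a maximally entangled state. Lemma~\ref{lem:peel}(a) gives $\E\|J\|_F^2\le d^2\beta^{k_u}$. Therefore, by \eqref{eq:xi},
\[
\E\|\Gamma_{u\to v}(\xi_u)\|_F^2\le\tfrac4n\cdot2\beta^j\cdot d^2\beta^{k_u}\le8Bd^2/n .
\]
There are at most $K$ such terms, so \eqref{eq:fwd} has mean square at most $10B\kappa$.
\end{proof}

\subsection{Variance of the corrected estimator.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the children of each node. Define $\sigma_v^\circ$ by the forward recursion \eqref{eq:bellman}, using $\hO_s$ for earlier siblings and $O_s$ for later siblings. Telescoping $\bigotimes_c\hO_c-\bigotimes_cO_c$ gives
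\[
\ip{\sigma_v^\circ}{\hO_v-O_v}=\ip{\sigma_v^\circ}{\eta_v}+\sum_{c\in\ch(v)}\ip{\sigma_c^\circ}{\hO_c-O_c}.
\]
Hence $\hO_r-\mu=\sum_v\ip{\sigma_v^\circ}{\eta_v}$. By \eqref{eq:score}, $Z_v=\ip{\hs_v}{\hO_v-\eta_v}+\zeta_v$, where the $\zeta_v$ are independent and centered given the three passes. Substituting in \eqref{eq:est},
\begin{equation}\label{eq:decomp}
\widehat\mu-\mu=\sum_v\ip{\sigma_v^\circ-\hs_v}{\eta_v}+\sum_v\zeta_v .
\end{equation}

The family $\hs$ is independent of the first backward pass. The operator $\sigma_v^\circ$ depends only on subtrees that precede $T_v$ in post-order. Thus $\sigma_v^\circ-\hs_v$ is independent of $\eta_v$, and the first sum, taken in post-order, consists of martingale differences. All terms of \eqref{eq:decomp} are therefore centered and orthogonal.

Contracting a wire with $O_s$ does not increase the trace norm. Lemma~\ref{lem:peel}(b), with $U$ the set of earlier siblings along the path to $v$, gives $\E\|\sigma_v^\circ-\sigma_v\|_F^2\le2B\kappa$. By independence and Lemma~\ref{lem:forward}, $\E\|\sigma_v^\circ-\hs_v\|_F^2\le12B\kappa$. By Lemma~\ref{lem:second}, the first sum in \eqref{eq:decomp} has variance at most
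\[
K\cdot\frac{2d^2B}n\cdot12B\kappa=24B^2\kappa^2\le25\kappa^2 .
\]
Finally, \eqref{eq:score} and the independence of $\hs$ and $\hO$ give
\[
m\,\E\zeta_v^2\le B\,\E\|\hs_v\|_1^2\le B(1+\sqrt{10Bx})^2\le1+8\sqrt x .
\]
The last inequality holds at $x=0$ and $x=0.01$, and its left side is convex in $\sqrt x$. Summing over $v$ completes the proof.
\end{proof}

\section{Proof of the lower bound for trees}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build instruments that depend on one parameter $\theta$. The root starts from an internal qubit $(|0\rangle-i|1\rangle)/\sqrt2$, and every other fragment starts from its input. Each fragment first applies $\exp(i\theta|1\rangle\langle1|/K)$.

A non-leaf then outputs $a=1$ and applies a fixed channel that acts on $\mathrm{span}\{|0\rangle,|1\rangle\}$ as the isometry $|b\rangle\mapsto|b\rangle^{\otimes\ch(v)}$. A leaf measures $|0\rangle\langle1|+|1\rangle\langle0|$ and outputs the eigenvalue. The state measured by the leaves is $(|0\cdots0\rangle-ie^{i\theta}|1\cdots1\rangle)/\sqrt2$, so $\mu=\sin\theta$.

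Given the past, a shot applies the phase gate once to a state that does not depend on $\theta$, and then makes a measurement that does not depend on $\theta$. The generator has variance at most $1/(4K^2)$, so the shot has Fisher information at most $1/K^2$. By the chain rule, the transcript has Fisher information at most $N/K^2$.

Apply the van Trees inequality with the prior $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$. It has $J=\pi^2/h^2$ and $\E\cos\theta\ge\cos h$. For the last claim, take $h=1$.
\end{proof}

\section{Proofs for a single cut}

Call the root the \emph{source} and the leaf the \emph{sink}. Write $\sigma$ and $O$ for the operators \eqref{eq:bellman} on the cut wire, so that $\mu=\ip\sigma O$.

\subsection{The upper bound.}

The estimate $0$ has MSE at most $1$. For $N\ge2$, let $n=\lfloor N/2\rfloor$. Form $\hs$ from $n$ source shots as in the forward pass. There are no siblings, so no backward pass is needed. Feed $\hs$ to the sink $n$ times and output the average score.

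Lemma~\ref{lem:haar}(b) gives $\E\hs=\sigma$, $\Var\ip\hs O\le4d/n$ and $\E\|\hs-\sigma\|_F^2\le4d^2/n$. Hence $\E\|\hs\|_1^2\le2+8d^3/n$. By the law of total variance, the MSE is at most
\[
\frac{4d+2}n+\frac{8d^3}{n^2}.
\]
This proves the upper bound of Theorem~\ref{thm:single} for $N\le1600d^3$, where $d/N=O(d^4/N^2)$. For larger $N$, Theorem~\ref{thm:main} with $n=m=\lfloor N/8\rfloor$ gives $O(1/N+d^4/N^2)$, as required.

\subsection{A normal form for adaptive protocols.}

Let $\mathcal H$ be the Euclidean space of traceless Hermitian $d\times d$ matrices, of dimension $D=d^2-1$. Take $P,Q\in\mathcal H$ with $\|P\|,\|Q\|\le1/2$. In the \emph{instance} $(P,Q)$, the source prepares $(I+P)/d$ and outputs $1$. The sink outputs $b=\pm1$ according to the measurement $(I+bQ)/2$. Then $\mu=\ip PQ/d$.

We include the protocol's random seed in the transcript. We claim that, given the past, each shot is described by a probability measure $w$ on outcomes and a matrix $X\in\mathcal H$ attached to each outcome. The outcome has $w$-density $1+\ip XP$ for a source shot and $1+\ip XQ$ for a sink shot. Moreover,
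\begin{equation}\label{eq:nf}
\E_wX=0,\qquad\|X\|_F\le1,\qquad|\ip XA|\le\|A\|\quad(A\in\mathcal H),
\end{equation}
and source shots also satisfy
\begin{equation}\label{eq:nf2}
\|X\|_F^2=1-\tfrac1d,\qquad\E_wX^2\preceq\tfrac1dI,\qquad\E_w\ip XA^2\le\tfrac1d\|A\|_F^2\quad(A\in\mathcal H).
\end{equation}

For a source shot, refine the measurement to rank one, which can only help the protocol. Its elements are then $d\,\phi\,w(\mathrm d\phi)$ with $\E_w\phi=I/d$. Take $X=\phi-I/d$. The last bound in \eqref{eq:nf2} follows from $\ip\phi A^2\le\ip\phi{A^2}$, and the other properties are immediate.

For a sink shot, let $\omega$ be the joint state of input and ancilla. Let $F_b$ be the measurement made on the ancilla after seeing $b$. Write $\tr_{\rm anc}[\omega(I\otimes F_b(\mathrm dy))]=\tau_{b,y}\,w_b(\mathrm dy)$ with states $\tau_{b,y}$. Take $w(b,\mathrm dy)=w_b(\mathrm dy)/2$ and $X=b(\tau_{b,y}-I/d)$. Since $\int\tau_{b,y}\,w_b(\mathrm dy)$ does not depend on $b$, we get $\E_wX=0$.

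The likelihood of a transcript is therefore $f(P)g(Q)$, where $f$ and $g$ are products of positive affine functions. In particular they are log-concave, and a product prior has a product posterior.

Let $\gamma$ be the Gaussian law $N(0,s^2\,\mathrm{Id})$ on $\mathcal H$, with $s^2=c_0/d$. By the standard norm bound for Gaussian matrices, we can fix an absolute constant $c_0\in(0,1]$ such that $\gamma(\|P\|>1/4)\le e^{-d}$.

We also use the usual reduction to testing. Suppose that $\mu\le t$ under one prior and $\mu\ge t+2\Delta$ under another, each with probability at least $0.99$. If the two laws of the transcript are within total variation $1/2$, then thresholding $\widehat\mu$ at $t+\Delta$ shows that
\begin{equation}\label{eq:test}
R^*(N)\ge\Delta^2/5 .
\end{equation}
Below, $O(\cdot)$ and $\gtrsim$ hide absolute constants, and ``large $d$'' means that $d$ exceeds an absolute constant.

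\subsection{Few shots.}

\begin{lemma}\label{lem:few}
For large $d$, $R^*(N)\gtrsim\min\{1,d^3/(N^2\log d)\}$.
\end{lemma}
\begin{proof}
Let $N_0=c\,d^{3/2}/\sqrt{\log d}$, where $c$ is a small constant chosen at the end. Since $R^*$ is nonincreasing, we may assume $N\ge N_0$. Put $\alpha=N_0/N\le1$. We use two priors.
\begin{itemize}
\item Prior 0 draws $P$ from $\gamma$ conditioned on $\|P\|\le1/4$ and uses the instance $(0,P)$. Here $\mu=0$.
\item Prior 1 draws $P$ from $\gamma$ conditioned on $\|P\|\le1/2$ and uses the instance $(\alpha P,P)$. Here $\mu=\alpha\|P\|_F^2/d$, which is at least $\alpha c_0/2$ with probability $0.99$ for large $d$.
\end{itemize}
By \eqref{eq:test}, it suffices to bound the total variation by $1/2$. All expectations below are under prior 0.

\emph{Stopping.} Let $M_t$ be the sum of the matrices $X$ over the source shots up to time $t$. Given $P$ and the past, a source outcome has law $w$. So $M_t$ is a martingale even when $P$ is revealed.

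Put $\lambda=10\sqrt{N\log d/d}$ and stop the protocol as soon as $\|M_t\|\ge\lambda$. For large $d$ we have $N\ge d\log d$. By \eqref{eq:nf2} and the matrix Freedman inequality, stopping then has probability at most $0.01$. The total variation for the original protocol thus exceeds that for the stopped one by at most $0.01$. We work with the stopped protocol, write $M$ for the final sum, and set
\[
G=\alpha s^2M,\qquad h=2\alpha s^2\lambda .
\]
Then $\|G\|\le h$ and $Nh^2=400c_0^2c^2$. In particular $h\le1/4$ for small $c$. Put $\nu=\E\|M\|_F^2$. It equals $1-1/d$ times the expected number of source shots.

\emph{Shifting the prior.} Let $\pi_i$ be the density of $P$ under prior $i$, and let $L_i(P)$ be the likelihood of the transcript. The transcript has density $p_i=\int\pi_iL_i$. For a fixed transcript, translate the variable in $p_1$ by $G$ and apply Jensen's inequality under the posterior of prior 0. This gives
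\[
\KL(p_0\|p_1)\le\E\log\frac{\pi_0(P)L_0(P)}{\pi_1(P+G)L_1(P+G)}\le2e^{-d}+\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)},
\]
where $2e^{-d}$ accounts for the normalizing constants and
\begin{gather*}
\mathrm{(I)}=\E\frac{\|P+G\|_F^2-\|P\|_F^2}{2s^2},\qquad
\mathrm{(II)}=-\E\sum_{\rm sink}\log\Big(1+\frac{\ip{X_t}G}{1+\ip{X_t}P}\Big),\\
\mathrm{(III)}=-\E\sum_{\rm source}\log\big(1+\alpha\ip{X_t}{P+G}\big).
\end{gather*}

\emph{Terms (I) and (II).} Since $\E\ip PM=0$, we have $\mathrm{(I)}=\alpha^2s^2\nu/2$.

By \eqref{eq:nf}, the sum $S=\sum_{\rm sink}X_t/(1+\ip{X_t}P)$ is also a martingale when $P$ is revealed. It never moves at the same step as $M$, so $\E\ip SM=0$. The inequality $-\log(1+u)\le-u+u^2$ for $|u|\le1/3$ now gives $\mathrm{(II)}\le2Nh^2$.

\emph{The posterior.} Let $m_t$ and $C_t$ be the mean and covariance of $P$ given the first $t$ shots. Brascamp--Lieb gives $C_t\preceq s^2\,\mathrm{Id}$. Applied to $\ip X{P-m_t}^2$, it also shows that $\ip XP$ has posterior fourth central moment at most $5s^4$ whenever $\|X\|_F\le1$.

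A source shot does not change the posterior. A sink shot changes its mean by $C_{t-1}X_t/(1+\ip{X_t}{m_{t-1}})$, which has Frobenius norm at most $4s^2/3$. Since $m_t$ is a martingale with $m_0=0$,
\begin{equation}\label{eq:mean}
\E\|m_t\|_F^2\le2Ns^4 .
\end{equation}

\emph{Term (III).} All sums now run over source shots. Put $u_t=\ip{X_t}P$ and $v_t=\ip{X_t}G$, so that $|v_t|\le h$. Given the past, $X_t$ is independent of $P$. Split $u_t=\ip{X_t}{P-m_{t-1}}+\ip{X_t}{m_{t-1}}$, and note that the second part is at most $1/4$ in absolute value. The posterior moment bounds, \eqref{eq:nf2} and \eqref{eq:mean} give
\[
\E\sum u_t^2\le s^2\nu+\frac{2N^2s^4}d,\qquad
\E\sum|u_t|^3=O\Big(Ns^3+\frac{N^2s^4}d\Big).
\]
Next expand $u_tv_t=\alpha s^2\sum_{t'}u_t\ip{X_t}{X_{t'}}$. The terms with $t'>t$ have mean zero. So do those with $t'=t$, because $\|X_t\|_F$ is constant. For $t'<t$ we may replace $P$ by $m_{t-1}$. By Cauchy--Schwarz, \eqref{eq:nf2} and \eqref{eq:mean},
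\[
\E\sum u_tv_t=\alpha s^2\,\E\sum\ip{X_t}{m_{t-1}}\ip{X_t}{M_{t-1}}
\le\alpha s^2\cdot\frac Nd\sqrt{2Ns^4}\sqrt N=O\Big(\frac{N^2s^4}d\Big).
\]
Finally, $\E\sum(u_t+v_t)=\E\ip M{P+G}=\alpha s^2\nu$. Apply $-\log(1+z)\le-z+z^2/2+|z|^3$, valid for $|z|\le1/2$, to $z=\alpha(u_t+v_t)$. We obtain
\[
\mathrm{(III)}\le-\tfrac12\alpha^2s^2\nu+O\Big(Nh^2+\frac{\alpha^2N^2s^4}d+\alpha^3Ns^3\Big).
\]

The first term cancels (I). Each remaining term is $O(c)$, because $\alpha N=N_0$ and $s^2\le1/d$. Hence $\KL(p_0\|p_1)\le2e^{-d}+O(c)\le0.4$ for small $c$ and large $d$. By Pinsker's inequality, the total variation for the original protocol is at most $\sqrt{0.2}+0.01<1/2$.
\end{proof}

\subsection{An intermediate number of shots.}

\begin{lemma}\label{lem:mid}
There is an absolute constant $c_1>0$ such that $R^*(N)\gtrsim d/N$ for large $d$ and $d\le N\le c_1d^3$.
\end{lemma}
\begin{proof}
Put $\alpha=\frac13\sqrt{d/N}\le\frac13$. Under prior 1, the instance $(P,Q)$ has density proportional to
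\[
\exp\Big(-\frac{\|P\|_F^2+\|Q\|_F^2-2\alpha\ip PQ}{2s^2}\Big)\quad\text{on }\{\|P\|,\|Q\|\le1/2\}.
\]
Prior 0 is the product of the two marginals of prior 1. Brascamp--Lieb applies with $\tau=2s^2$ to prior 1 and to each of its posteriors.

\emph{Separation.} Under prior 0, $\mu=\ip PQ/d$ has mean zero and variance at most $D(2s^2)^2/d^2\le4c_0^2/d^2$. Without the truncation, prior 1 consists of $D$ independent Gaussian pairs with variances $s^2/(1-\alpha^2)$ and correlation $\alpha$. In that case $\mu$ has mean at least $3\alpha c_0/4$ and variance at most $4c_0^2/d^2$. The truncation removes mass at most $2e^{-d}$.

Note that $\alpha d\ge1/(3\sqrt{c_1})$. For small $c_1$, Chebyshev's inequality gives $\mu\le\alpha c_0/4$ under prior 0 and $\mu\ge\alpha c_0/2$ under prior 1, each with probability at least $0.99$.

\emph{Information.} Let $\Pi$ be the transcript and $p_i$ its law under prior $i$. Mutual informations are taken under prior 1. The divergence between the two joint laws of $(P,Q,\Pi)$ is $I(P;Q)$. The posterior under prior 0 is a product measure, so the expected divergence between the two posteriors is at least $I(P;Q\mid\Pi)$. The chain rule gives
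\begin{equation}\label{eq:hadar}
\KL(p_1\|p_0)\le I(P;Q)-I(P;Q\mid\Pi).
\end{equation}

Condition on the past, and suppose that the next shot is a sink shot with outcome $Y$. Since $Y$ is independent of $P$ given $Q$, this shot lowers the conditional information between $P$ and $Q$ by exactly $I(P;Y)$.

Given $P$, the outcome has $w$-density $1+\ip X{q(P)}$, where $q(P)=\E[Q\mid P]$. The Jacobian of $q$ is $(\alpha/s^2)\Cov(Q\mid P)$. Its norm is at most $\alpha$, by Brascamp--Lieb with $\tau=s^2$ for the law of $Q$ given $P$. A second application, to the joint posterior, gives $\Var\ip X{q(P)}\le2s^2\alpha^2$ for each fixed $X$. Bounding divergence by $\chi^2$,
\[
I(P;Y)\le\E_w\frac{\Var\ip X{q(P)}}{1+\ip X{\E Q}}\le4s^2\alpha^2 .
\]
The same argument applies to source shots, with $P$ and $Q$ exchanged. Summing over the shots, \eqref{eq:hadar} gives $\KL(p_1\|p_0)\le4Ns^2\alpha^2\le4/9$. Pinsker's inequality and \eqref{eq:test} yield $R^*(N)\gtrsim\alpha^2$.
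\end{proof}

\subsection{Many shots.}

\begin{lemma}\label{lem:many}
For all $d\ge2$ and all $N$, $R^*(N)\gtrsim d^4/(N+d^3)^2$.
\end{lemma}
\begin{proof}
Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Draw $P$ and $Q$ independently from the density $\pi(P)\propto\gamma(P)\chi(\|P\|)^2$. The normalizing constant is at least $1/2$, and $\|P\|$ is $1$-Lipschitz in Frobenius norm. Hence
\[
\E\|\nabla\log\pi\|_F^2=O(D/s^2+1)=O(d^3).
\]

Given the transcript, $P$ and $Q$ are independent. Let $C_P,C_Q$ be their posterior covariances, and let $J_P,J_Q$ be the Fisher information matrices of their posterior densities. These densities are Lipschitz and compactly supported. Integration by parts and Cauchy--Schwarz therefore give $C_P\succeq J_P^{-1}$ and $C_Q\succeq J_Q^{-1}$. By the arithmetic--geometric mean inequality, the posterior variance of $\ip PQ$ is at least
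\[
\tr(C_PC_Q)\ge D(\det J_P\det J_Q)^{-1/D}\ge\frac{D^3}{\tr J_P\,\tr J_Q}\ge\frac{4D^3}{(\tr J_P+\tr J_Q)^2}.
\]

The gradient of the log posterior in $(P,Q)$ is the gradient of the log prior plus one term for each shot. Given $(P,Q)$, these terms are martingale differences of norm at most $2$, by \eqref{eq:nf}. Thus $\E(\tr J_P+\tr J_Q)\le O(d^3)+4N$. By Jensen's inequality, the Bayes risk for $\mu=\ip PQ/d$ is at least $4D^3d^{-2}/(O(d^3)+4N)^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:single}]
Theorem~\ref{thm:lower} gives $R^*(N)\gtrsim1/N$, which suffices for bounded $d$. For large $d$, Lemma~\ref{lem:few} gives the term $\min\{1,d^3/(N^2\log d)\}$. The term $\min\{1,d/N,d^4/N^2\}$ follows from Lemma~\ref{lem:few} when $N\le d$, from Lemma~\ref{lem:mid} when $d\le N\le c_1d^3$, and from Lemma~\ref{lem:many} when $N\ge c_1d^3$. The largest of the three terms is at least one third of their sum.
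\end{proof}

\end{document}
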